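# Safety-Aware Task Composition Without Chattering, from Polylogarithmically Many Paths per State

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean task composition conjoins tasks by taking the minimum of their value functions. When several of the tasks are avoidance constraints, the composed policy can chatter, that is, loop forever. The known remedy stores extra paths in each value function. Their number depends on how densely the labeled regions are packed, and is exponential in general. We ask whether dense packing really forces this cost. For environments with $n$ regions and tasks that forbid at most $f$ of them, we show that:

i) if every move can be undone, $f^{O(f)}\log^3 n$ paths per state and goal give safe, terminating composition for every layout;

ii) $2^{O(f)}\log n$ paths suffice when regions have boundedly many neighbors, which is optimal up to the constant in the exponent; and

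iii) $(n/f)^{\Omega(f)}$ are needed if moves can be irreversible, or if the composed path must also minimize violations.

The main tool is a theorem about graphs. Any two connected vertices of an undirected graph are joined by a random path that avoids each non-separating set of $f$ vertices with probability at least $(41f^3)^{-f}$, whatever the size of the graph.

## 1 Introduction

An agent often learns its safety constraints only at deployment. A warehouse robot may know hundreds of areas that could be closed, and be told each morning which three are. Task composition handles this by preparing one value function per constraint and combining the relevant ones pointwise.

Leahy, Mann and Serlin [10] brought avoidance into the Boolean task algebra of [11], and found that conjunctions of avoidance tasks can chatter. Each value function remembers its own best path, and none of these paths need respect all of the constraints. Their remedy for arbitrary conjunctions is a *safety extended value function*, which has an extra index with $k$ values and so remembers more paths. They choose $k$ from knowledge of the layout. It is small when the regions are spread out, and $k=2^n$ covers every placement of $n$ regions.

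If at most $f$ regions are forbidden at once, one index per forbidden set gives $k=O(n^f)$. In a crowded environment this looks hard to improve, because every path crosses many regions and any one of them may be forbidden. We show that a polylogarithmic $k$ is enough, provided that the agent can retrace its steps. The composition rule is unchanged, and the agent needs no memory or search at deployment.

**Contributions:** (1) We construct a random path that is drawn without knowing the forbidden regions, yet avoids them with a probability bounded below in terms of $f$ alone. (2) We turn such paths into value functions with $k=f^{O(f)}\log^3 n$ that compose safely from every start state. The bound does not depend on the number of states or on the shapes of the regions. (3) We give a sharper construction for regions with few neighbors. (4) We prove lower bounds showing that reversibility is needed and that minimality of violations must be given up.

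**Related work:** The closest work is [10], in particular the second option of its Assumption 3. Skill machines [12] handle constraints by indexing values with sets of violated constraints, of which there are exponentially many. Terrés-Caballero and van Hoof [14] show that two extended value functions suffice for deterministic reachability tasks. That result uses the fact that the tasks differ only in their terminal rewards, which fails for avoidance.

The nearest graph-theoretic notion is the replacement path covering of Weimann and Yuster [17]. It is a family of subgraphs that retains shortest paths of at most $\lambda$ edges under any $f$ edge faults. Its size was nearly settled by Bilò et al. [5], and for fixed $f$ it grows as $\lambda^f$. Our paths may cross order $n$ regions, so this approach again gives about $n^f$. We remove the dependence on path length by asking only for a surviving path.

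For a single fault, small families of surviving trees or flows are known [7, 1]. Fault-tolerant reachability subgraphs [4] handle $f$ faults, but the surviving path must still be searched for. We are not aware of an earlier size-independent bound for a random path under several vertex faults. Techniques taken from other work are credited where they are used.

## 2 Problem formulation

### 2.1 Markov decision processes and regions

An *environment* is a finite deterministic Markov decision process with states $\mathcal S$, actions $\mathcal A$, and a labeling $L:\mathcal S\to2^{\mathcal P}$ by atomic propositions. One action, `done`, ends the episode. The states with non-empty labels are partitioned into a set $\mathcal G$ of $n\ge2$ *regions*. Each region is connected and carries a single label. As in [10], the agent emits a symbol whenever its label changes to a non-empty one.

**Definition 1 (Reversibility).** An environment is *reversible* if, whenever some action leads from $s$ to $s'$, some action leads from $s'$ to $s$.

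Grid worlds, with four moves and `done`, are reversible.

In a reversible environment, a *room* is a connected component of the unlabeled states, and a *cell* is a room or a region. The undirected *cell graph* $\Gamma$ joins two cells if one move leads from one to the other. Paths in graphs are always simple. No two rooms are adjacent, so a path in $\Gamma$ that ends at a region has at most $2n$ cells.

### 2.2 Safety properties

A *task* $\phi$ is a non-empty conjunction of literals. The literal $p$ requires the agent to stop in a region labeled with $p$. The literal $\neg p$ requires it never to visit such a region. Let $F_\phi\subseteq\mathcal G$ be the set of regions forbidden by the negated literals of $\phi$.

**Definition 2 (Safety path).** An execution is a *safety path* for $\phi$ if it visits no region of $F_\phi$ and stops in a region whose label contains the positive literals of $\phi$. It is a *prioritized* safety path if no safety path from the same state emits fewer symbols.

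These are the notions of [10], for start states outside the forbidden regions.

### 2.3 Problem definition

A *library of width $k$* assigns to each literal $\ell$ a table
$$Q_\ell:\mathcal S\times\mathcal G\times\{1,\dots,k\}\times\mathcal A\to\mathbb R .$$
The third argument is the extra index of a safety extended value function. Tasks are composed by
$$Q_\phi=\min_{\ell\in\phi}Q_\ell,\qquad V_\phi(s)=\max_{g,z,a}Q_\phi(s,g,z,a).$$
An action is *greedy* at $s$ if it occurs in a maximizing triple $(g,z,a)$.

**Definition 3 (Safe library).** A library is *$f$-safe* if the following hold for every task $\phi$ with $|F_\phi|\le f$ and every state $s$.

- **(a)** For each $g\in\mathcal G$, we have $\max_{z,a}Q_\phi(s,g,z,a)>0$ exactly when a safety path leads from $s$ to $g$.
- **(b)** If a safety path from $s$ exists, then every greedy execution from $s$ terminates and is a safety path.

Condition (b) rules out chattering. Condition (a) lets the agent read feasibility from the table. In particular, it can carry out a disjunction of tasks by committing to a disjunct with positive value.

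**Problem 1.** How small can the width of an $f$-safe library be, with no assumption on the layout of the regions?

## 3 Path-enforced safety

We first choose a few paths for each start cell and goal. We then arrange them in tables so that the agent can switch between paths without looping.

### 3.1 Sampling a path

Fix $f\ge1$ and distinct vertices $s,t$ in the same component of a finite undirected graph $G$. Let $H$ be a subgraph containing an $s$–$t$ path.

A set $F\subseteq V(G)\setminus\{s,t\}$ is *passable* in $H$ if $|F|\le f$ and $H-F$ contains an $s$–$t$ path. A *witness* for an edge $e$ is a set that is passable in $H$ but not in $H-e$. To *reduce* $H$, delete edges without a witness one at a time until none remains, and then delete isolated vertices. This does not change the passable sets.

Two vertices of $H$ are *equivalent* if they lie on the same $s$–$t$ paths of $H$. An equivalence class is *optional* if some $s$–$t$ path avoids it. Starting from $H=G$, the sampler runs as follows.

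1. Reduce $H$.
2. If there is no optional class, output any $s$–$t$ path of $H$.
3. Otherwise, delete the vertices of a uniformly random optional class and return to step 1.

Each round removes a vertex and leaves an $s$–$t$ path, so the sampler terminates.

### 3.2 From paths to value functions

An *entry* for a goal $g$ is a pair $(i,P)$, where $i\ge0$ is an integer *level* and $P$ is a path in $\Gamma$ ending at $g$. The entry is *stored* at the first cell of $P$.

**Definition 4 (Complete set of entries).** A set of entries for $g$ is *$f$-complete* if the following hold for every $F\subseteq\mathcal G$ with $|F|\le f$.

- **(C1)** Every cell connected to $g$ in $\Gamma-F$ stores an entry whose path avoids $F$.
- **(C2)** Suppose $(i,P)$ is in the set, $P$ avoids $F$, and $P$ has a second cell $v$. Then $v$ stores either the remainder of $P$ at level $i$, or an entry of higher level whose path avoids $F$.

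**Lemma 1.** Suppose that a reversible environment has, for each goal, an $f$-complete set with at most $k$ entries per cell. Then it has an $f$-safe library of width $k$.

### 3.3 Theoretical analysis and comparison

The proofs of Lemma 1 and of all theorems are in the Supplementary Material.

**Theorem 1.** For every set $F$ that is passable in $G$, the sampled path avoids $F$ with probability at least $(41f^3)^{-f}$.

The reason is that a reduced graph has only $O(f^4)$ classes whose deletion would block every path avoiding $F$. The classes that meet $F$ therefore have a fair chance of being deleted first.

**Theorem 2.** Every reversible environment with $n$ regions has an $f$-safe library of width
$$O\big((41f^3)^f\,f\log^3 n\big).$$

The width is polylogarithmic for fixed $f$. It is $n^{o(1)}$ for all $f=o(\log n/\log\log n)$. The following lower bounds apply to arbitrary real-valued tables.

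**Theorem 3.** Let $f\ge2$ and $m\ge\max\{f,3\}$.

1. There is a grid world with $2m+1$ regions, each adjacent to at most two cells, in which every $f$-safe library has width at least $\frac15\,2^{f-2}\log_2(m-f+2)$.
2. There is an irreversible environment with $2m\lfloor f/2\rfloor+1$ regions in which every $f$-safe library has width at least $\frac13(m-2)^{\lfloor f/2\rfloor}$.
3. There is a grid world with $O(m)$ regions in which the following holds. If the greedy executions of an $f$-safe library are prioritized safety paths for all feasible tasks with $|F_\phi|\le f$, then its width is at least $\binom m{f-1}$.

Thus one-way moves, or a demand for the fewest symbols, can force a width whose exponent grows with $f$. Dense packing alone cannot.

## 4 Sharper bounds for regions with few neighbors

When each region touches few cells, the paths for all start cells can be drawn together as a spanning tree.

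**Theorem 4.** For every connected graph and root $g$, one can sample in polynomial time a spanning tree with the following property. For every vertex $w$ and every edge set $D$ that does not separate $w$ from $g$, the tree path from $w$ to $g$ avoids $D$ with probability at least $2^{-|D|}$.

The constant $2$ is optimal. In a chain of $d$ four-cycles glued at opposite corners, each of the $2^d$ end-to-end paths can be forced by deleting $d$ edges.

**Theorem 5.** Suppose every region of a reversible environment is adjacent to at most $\Delta\ge2$ cells. Then there is an $f$-safe library of width $O\big(2^{(\Delta-1)f}f\log(\Delta n)\big)$.

For a grid world whose regions are single squares, the width is $O(8^ff\log n)$. For $\Delta=2$ and $n\ge4f$, the bound is within a factor $O(f)$ of Theorem 3(1).

## 5 Limitations

Our tables are computed from a model of the environment. They are not optimal value functions for the rewards of [10], and we give no learning guarantee or experiments. The reduction step can be done by brute force in time $|V(G)|^{O(f)}$, and we have not tried to improve this. The composed policy never repeats a state, but its path may be far from shortest.

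The parameter $f$ counts forbidden regions, and one negated literal may forbid many regions. Remark 1 shows that no comparable bound holds in terms of the number of literals.

## 6 Conclusion and future work

In reversible environments, chattering can be removed at a cost that is polylogarithmic in the number of regions, for any fixed number of forbidden regions. Two questions remain open. The first is whether the probability in Theorem 1 can be raised to $2^{-O(f)}$, as Theorem 4 gives for bounded degrees. The second is whether $\log^3n$ in Theorem 2 can be lowered to $\log n$.

**Broader impact.** The results are theoretical. The safety guarantees depend on a correct model and correct labels, and do not cover errors in either.

## A Supplementary Material

### A.1 Proof of Theorem 1

Let $F$ be passable in $H$. Call an optional class *fatal* if $F$ is no longer passable once the class is deleted. Put $b=15f^4-f$.

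**Lemma 2.** If $H$ is reduced and $F$ is passable in $H$, then at most $b$ classes are fatal.

**Proof.** Let $H'$ be the component of $H-F$ containing $s$ and $t$. Let $c_1,\dots,c_r$ be the vertices other than $s,t$ that lie on every $s$–$t$ path of $H'$, ordered along one such path. A path that meets a class contains the whole class, so each fatal class consists of vertices $c_i$. It suffices to bound the number of classes among $c_1,\dots,c_r$.

*Step 1: a chain decomposition of $H'$.* For $1\le i\le r$, let $A_i$ be the vertex set of the component of $s$ in $H'-c_i$. Its only outside neighbor in $H'$ is $c_i$. Put $c_0=s$, $A_0=\emptyset$ and $A_{r+1}=V(H')$.

For $1\le i<r$, the vertex $c_{i+1}$ reaches $t$ without using $c_i$, so $c_{i+1}\notin A_i$. Hence $A_i\cup\{c_i\}\subseteq A_{i+1}$. This inclusion is immediate for $i=0$ and $i=r$.

Define the *beads* $B_i=A_{i+1}\setminus A_i$ for $0\le i\le r$. They have the following properties.

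- They partition $V(H')$, with $c_i\in B_i$ and $t\in B_r$.
- Every edge between different beads joins some $B_i$ to $c_{i+1}$.
- Every union of consecutive beads $B_i\cup\dots\cup B_j$ is connected. Indeed, $A_{j+1}$ is connected, and $A_i$ is attached to the rest of it only at $c_i$.

*Step 2: each $x\in F$ is adjacent to fewer than $f^2(2f+3)$ beads.* Suppose this fails for $x$. Choose $f^2$ disjoint *windows*, each a union of consecutive beads of which exactly $2f+3$ are adjacent to $x$.

Fix a window. Let $e=xy$ be an edge from $x$ to the middle one of these $2f+3$ beads, and let $W$ be a witness for $e$. The graph $H-W$ has an $s$–$t$ path, and all such paths use $e$. Therefore $x$ and $y$ lie in different components $X$ and $Y$ of $H-W-e$, and $Y$ contains $s$ or $t$.

On each side of the middle bead, the window has $f+1$ beads adjacent to $x$. Since $|W|\le f$, one bead on each side is disjoint from $W$. Call them $B^-$ and $B^+$. Each is connected and is joined to $x$ by an edge other than $e$, so both lie in $X$.

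Follow a path in $Y$ from $y$ to $s$ or $t$. It must leave the beads strictly between $B^-$ and $B^+$, because these contain neither $s$ nor $t$. Let $x'$ be its first vertex outside them. By Step 1, $x'\in B^-\cup B^+\cup F$. Since $x'\in Y$, we get $x'\in F\setminus\{x\}$. Call $x'$ the *partner* of the window. It is adjacent to the window, and it is separated from $x$ in $H-W-e$.

If $f=1$, no partner can exist and we are done. Otherwise $f^2>(f-1)(f+1)$, so some $x'$ is the partner of $f+2$ windows. These windows are connected and disjoint, so they give $f+2$ internally disjoint $x$–$x'$ paths.

Take $e$ and $W$ from any one of these windows. The set $W$ contains neither $x$ nor $x'$, so it meets at most $f$ of the paths. The edge $e$ lies on at most one. Some path therefore survives in $H-W-e$, a contradiction.

*Step 3: counting classes.* Call a bead *exposed* if it has a neighbor in $F$. Since $f^2(2f+3)\le5f^3$, at most $f(5f^3-1)$ beads are exposed.

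Suppose $1\le i\le r-1$ and neither $B_{i-1}$ nor $B_i$ is exposed. The set $(B_{i-1}\cup B_i)\setminus\{c_{i-1}\}$ contains $c_i$ but neither $s$ nor $t$. Its only outside neighbors in $H$ are $c_{i-1}$ and $c_{i+1}$. Hence every $s$–$t$ path of $H$ through $c_i$ contains both $c_{i-1}$ and $c_{i+1}$.

It follows that, for $1\le i\le r-2$, the vertices $c_i$ and $c_{i+1}$ are equivalent unless one of $B_{i-1},B_i,B_{i+1}$ is exposed. The number of classes among $c_1,\dots,c_r$ is thus at most
$$2+3f(5f^3-1)\le b.\qquad\blacksquare$$

The rest is a survival estimate in the style of the analysis of random contraction [8]. Define
$$q_j=\binom{b+j}{j}^{-1}.$$
Then $q_j$ decreases in $j$, and $jq_{j-1}=(b+j)q_j$.

We claim that if $H$ is reduced, $F$ is passable in $H$, and $F$ meets $j$ classes, then the output avoids $F$ with probability at least $q_j$. We use induction on $|V(H)|$. If $j=0$, then $F$ is disjoint from $H$ and the claim holds.

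Let $j\ge1$. A path that avoids $F$ avoids every class meeting $F$, so these $j$ classes are optional and not fatal. Suppose there are $\beta\le b$ fatal classes and $\gamma$ other optional classes.

Equivalent vertices stay equivalent in subgraphs. So after a non-fatal deletion and a reduction, $F$ is still passable and meets at most $j$ classes. It meets at most $j-1$ if the deleted class met $F$. By induction, the probability of success is at least
$$\frac{jq_{j-1}+\gamma q_j}{j+\beta+\gamma}=\frac{j+b+\gamma}{j+\beta+\gamma}\,q_j\ge q_j .$$
This proves the claim. Finally, $j\le f$ and
$$q_f=\binom{15f^4}{f}^{-1}\ge(15\mathrm e f^3)^{-f}\ge(41f^3)^{-f}.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

We assign scores so that $V_\phi$ increases at every greedy move. The same mechanism underlies generalized policy improvement [3].

Let $(i,P)$ be the $z$-th entry for $g$ stored at the cell of a state $s$. Let $d\le2n-1$ be the number of edges of $P$.

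- If $d=0$, the entry's action at $s$ is `done`, and we put $\delta=0$.
- If $d\ge1$, take a shortest sequence of moves from $s$ that stays in the first cell of $P$ until it enters the second. One exists because cells are connected and moves are reversible. Let $\delta<|\mathcal S|$ be its length. The entry's action at $s$ is its first move.

The entry's *score* at $s$ is
$$\sigma=2n(i+1)-d-\frac{\delta}{|\mathcal S|}\ \in\ \big(2ni,\ 2n(i+1)\big].$$
Scores are positive, and a higher level always gives a higher score.

Say that $P$ satisfies $p$ if $p\in L(g)$. Say that it satisfies $\neg p$ if none of its cells is labeled with $p$. Set $Q_\ell(s,g,z,a)=\sigma$ if $a$ is the entry's action and $P$ satisfies $\ell$. Set all other values to $0$. The positive values of $Q_\phi$ are then exactly the scores of entries whose paths satisfy every literal of $\phi$.

*Condition (a).* Such a path can be followed cell by cell, which gives a safety path from $s$ to $g$. Conversely, if a safety path exists, the cell of $s$ is connected to $g$ in $\Gamma-F_\phi$. Then (C1) supplies an entry whose path satisfies $\phi$.

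*Condition (b).* Suppose $V_\phi(s)>0$, so that $s$ lies in no forbidden region. Take any maximizing entry $(i,P)$. If its action is `done`, the agent stops in a region satisfying $\phi$. Otherwise the agent moves to a state $s'$, and one of the following holds.

1. The state $s'$ is in the same cell. Then $\delta$ falls by one.
2. The state $s'$ is in the second cell of $P$, which stores the remainder of $P$ at level $i$. Then $d$ falls by one, and $\delta/|\mathcal S|$ changes by less than one.
3. The state $s'$ is in the second cell of $P$, which stores an entry of higher level for the same goal that avoids $F_\phi$.

These cases are exhaustive by (C2), and each gives $V_\phi(s')>V_\phi(s)$. Hence no state repeats. The execution terminates and is a safety path. $\blacksquare$

### A.3 Proof of Theorem 2

Fix a goal $g$, and put $K=\lceil(41f^3)^ff\ln(n+1)\rceil$. For every cell $u$ there is a family $\mathcal R(u)$ of at most $K$ paths from $u$ to $g$ with the following property.

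> (∗) If $F\subseteq\mathcal G$, $|F|\le f$, and $u$ is connected to $g$ in $\Gamma-F$, then some path of $\mathcal R(u)$ avoids $F$.

For $u=g$, take the one-cell path. If $u$ cannot reach $g$, take no paths. Otherwise draw $K$ independent paths from Theorem 1. Each relevant $F$ meets all of them with probability less than $(n+1)^{-f}$. There are at most $(n+1)^f$ sets $F$, so some draw satisfies (∗).

Storing all suffixes of these paths would overload the cells where many paths meet. We instead hand the agent over to a hierarchy of landmarks, an idea from compact routing [15]. The next lemma chooses the landmarks. Write $h(j)=1+\frac12+\dots+\frac1j$, with $h(0)=0$.

**Lemma 3.** Let $\Pi$ be a family of paths, each with a specified first vertex and at most $2n$ vertices, and let $\Lambda>0$. There is a vertex set $U$ with $|U|\le|\Pi|\,h(2n)/\Lambda$ and the following property. If each path is cut just before its first vertex in $U$, then every vertex lies on fewer than $\Lambda$ of the resulting prefixes. A path that misses $U$ is kept whole.

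**Proof.** Start with $U=\emptyset$. Call a vertex *heavy* if it lies on at least $\Lambda$ current prefixes. Let $m_P$ be the number of heavy vertices on the current prefix of $P$, and put
$$\Psi=\sum_{P\in\Pi}h(m_P)\le|\Pi|\,h(2n).$$
Enlarging $U$ creates no heavy vertices and increases no $m_P$. Adding the $j$-th heavy vertex of the prefix of $P$ lowers $m_P$ to at most $j-1$.

Suppose there are $M\ge1$ heavy vertices. For each one, consider the decrease in $\Psi$ caused by adding it to $U$. These decreases sum to at least
$$\sum_{P}\sum_{j=1}^{m_P}\big(h(m_P)-h(j-1)\big)=\sum_Pm_P\ge\Lambda M .$$
So some heavy vertex lowers $\Psi$ by at least $\Lambda$. Add it to $U$, and repeat until no vertex is heavy. The bound on $|U|$ follows because $\Psi\ge0$. $\blacksquare$

Put $\Lambda=2K\,h(2n)$. Let $U_0$ be the set of all cells and let $U_1=\mathcal G$. Write $\Pi_i=\bigcup_{u\in U_i}\mathcal R(u)$. For $i\ge1$, obtain $U_{i+1}$ by applying Lemma 3 to $\Pi_i$. Then $|U_{i+1}|\le|U_i|/2$, so at most $1+\log_2n$ of the sets $U_1,U_2,\dots$ are non-empty. These sets need not be nested.

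For each $i\ge0$ and $P\in\Pi_i$, cut $P$ just before its first cell in $U_{i+1}$. At each cell $v$ of the prefix, store at level $i$ the *whole* suffix of $P$ from $v$ to $g$.

*Number of entries.* A level-0 prefix is empty or consists of its starting room alone, because rooms are adjacent only to regions. So each cell stores at most $K$ entries of level 0. It stores fewer than $\Lambda$ entries at each other level. The total per cell is at most
$$K+\Lambda(1+\log_2n)=O(K\log^2n).$$

*Completeness.* Let $F\subseteq\mathcal G$ with $|F|\le f$, and let $v\in U_i$ be connected to $g$ in $\Gamma-F$. We claim that $v$ stores an entry of level at least $i$ that avoids $F$.

Let $j\ge i$ be the largest index with $v\in U_j$. Since $v\notin U_{j+1}$, every path of $\mathcal R(v)$ is stored at $v$ at level $j$. One of them avoids $F$ by (∗), which proves the claim.

The case $i=0$ is (C1). For (C2), take a level-$i$ entry that avoids $F$ and has second cell $v$. If $v\notin U_{i+1}$, then $v$ lies on the same prefix and stores the remainder at level $i$. If $v\in U_{i+1}$, the remainder connects $v$ to $g$ in $\Gamma-F$, and the claim gives an entry of higher level that avoids $F$.

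Applying this construction to every goal, and then Lemma 1, proves the theorem. $\blacksquare$

### A.4 Proof of Theorem 3

Each environment below has a start state $s$ and exactly one region $g$ labeled $C$. A *door* is a one-state region with its own proposition. For a set $I$ of doors, put
$$\phi_I=C\wedge\bigwedge_{p\in I}\neg p .$$
For each pair $(z,a)$ with $Q_C(s,g,z,a)>0$, define
$$J_{z,a}=\{p:Q_{\neg p}(s,g,z,a)>0\}.$$
A library of width $k$ gives at most $k|\mathcal A|$ such sets. By condition (a), a task $\phi_I$ with $|I|\le f$ is feasible from $s$ exactly when $I$ is contained in one of them.

**Part 1.** We use the covering array bound of [9], which was applied to a similar network in [16]. Between $s$ and $g$, place $m$ successive walls separated by rooms. Each wall has an upper and a lower door, not adjacent to each other. Since $f\ge2$, no set $J_{z,a}$ contains both doors of a wall.

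Choose one door in each of the first $f-2$ walls, and collect the sets $J_{z,a}$ that contain all the chosen doors. The $2^{f-2}$ choices give disjoint collections.

Fix one collection. For each of the other $m-f+2$ walls, record which members contain its upper door. Any two of these walls have different records, because some member contains the upper door of the first and the lower door of the second. The collection therefore has at least $\log_2(m-f+2)$ members. Summing over the collections gives $5k\ge2^{f-2}\log_2(m-f+2)$.

**Part 2.** A *one-way ladder* has doors $u_1,\dots,u_m,v_1,\dots,v_m$ and moves $u_i\to u_{i+1}$, $v_i\to v_{i+1}$ and $u_i\to v_i$. It is entered at $u_1$ and left at $v_m$. Put $r=\lfloor f/2\rfloor$ ladders in series between $s$ and $g$. Three actions suffice, including `done`.

For $2\le i\le m-1$, forbidding $u_{i+1}$ and $v_{i-1}$ leaves the crossing at $i$ usable. Choosing such an index in each ladder gives $(m-2)^r$ feasible sets of size $2r\le f$.

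Suppose two of these sets use indices $i<j$ in some ladder. Their union contains $u_{i+1}$ and $v_{j-1}$. Avoiding the first door requires a crossing at an index at most $i$. Avoiding the second requires a crossing at an index at least $j$. This pair of doors is infeasible, so no $J_{z,a}$ contains both sets. Hence $3k\ge(m-2)^r$.

**Part 3.** A *toll* is a one-state region whose proposition does not occur in any $\phi_I$. We keep all regions non-adjacent, so entering a region always emits a symbol.

Let $s$ have two neighbors, left and right, both tolls. Each begins a separate branch to $g$. The left branch then has $m$ forks in series, each offering either a door or a detour through three tolls. The right branch has $m+2f-1$ further tolls.

Apart from the first toll and the goal, the task $\phi_I$ costs $m+2|I|$ symbols on the left and $m+2f-1$ on the right. Stepping into one branch and returning wastes a symbol. An action that leaves the agent at $s$ cannot be greedy, by condition (b). So the only greedy action at $s$ is *left* when $|I|=f-1$, and *right* when $|I|=f$.

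Let $|I|=f-1$. By condition (a), only the goal $g$ has positive values, so we can choose $z$ with
$$Q_{\phi_I}(s,g,z,\text{left})=V_{\phi_I}(s)=:\nu .$$
Write $\nu_p=Q_{\neg p}(s,g,z,\text{left})$. For $p\in I$ we have $\nu_p\ge\nu$. For a door $p\notin I$, the action *left* is not greedy for $\phi_{I\cup\{p\}}$, so
$$\min\{\nu,\nu_p\}<V_{\phi_{I\cup\{p\}}}(s)\le\nu .$$
Thus $\nu_p<\nu$. The set $I$ therefore consists of the $f-1$ doors with the largest values $\nu_p$, and so $z$ determines $I$. Hence $k\ge\binom m{f-1}$. $\blacksquare$

**Remark 1.** Take one wall with $n-1\ge2$ openings, and label opening $i$ with all propositions $p_j$ for $j\ne i$. Each task $C\wedge\neg p_i$ is feasible, while $C\wedge\neg p_i\wedge\neg p_j$ is infeasible for $i\ne j$. If condition (a) holds for all these tasks, then each $p_i$ needs its own set $J_{z,a}$. So two negated literals can already force $5k\ge n-1$.

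### A.5 Proof of Theorems 4 and 5

The construction combines a sequential form of cycle space sampling [13, 6] with the first-entrance rule of Aldous and Broder [2].

Place a token at $g$. We delete edges one at a time, keeping exactly one token in each component. While edges remain, take an edge $e=uv$ with a token at $u$, and delete it.

- If $e$ was a bridge, keep the token at $u$ and send a copy across $e$ to $v$.
- Otherwise, move the token across $e$ with probability $\frac12$, and leave it at $u$ with probability $\frac12$.

At the end every vertex holds a token. The *parent* of $v\ne g$ is the vertex from which a token first entered $v$. A parent is first occupied before its child, so this defines a spanning tree rooted at $g$. The procedure takes polynomial time.

Fix $w$ and $D$ as in Theorem 4. Follow the token in the component of $w$, choosing the one on the side of $w$ at each bridge. It traces a walk $\omega$ from $g$ to $w$.

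If $\omega$ enters $v\ne g$, then $v$ has been in the component of $w$ at all times so far, because components only shrink. So the first token to enter $v$ was the one we follow, and the parent edge of $v$ lies on $\omega$. Hence the tree path from $w$ uses only edges of $\omega$. It remains to bound the probability that $\omega$ avoids $D$.

Let $H$ be the current component of $w$, let $u$ be the position of its token, and let $D_H=D\cap E(H)$. Call the situation *good* if the walk has avoided $D$ so far and $u$ is connected to $w$ in $H-D_H$. Writing $\kappa$ for the number of components, put
$$\rho=|D_H|+1-\kappa(H-D_H).$$
Since $H$ is connected, $\rho\ge0$. Initially the situation is good and $\rho\le|D|$. Consider a step on an edge $e=uv$ of $H$ in a good situation.

1. *The edge $e$ is a bridge of $H$.* If $w$ is on the side of $v$, then goodness forces $e\notin D$. On either side, the situation stays good. The values of $\rho$ for the two sides are non-negative and sum to the old value, so $\rho$ does not increase.
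2. *The edge $e$ is not a bridge of $H$, and $e\in D$.* Staying at $u$ keeps the situation good, and $\rho$ falls by one.
3. *The edge $e\notin D$ is a bridge of $H-D_H$ but not of $H$.* One of $u,v$ remains connected to $w$ in $H-D_H-e$. So one outcome keeps the situation good, and $\rho$ falls by one.
4. *The edge $e\notin D$ is not a bridge of $H-D_H$.* Both outcomes keep the situation good, and $\rho$ is unchanged.

By induction on the number of remaining edges, a good situation stays good to the end with probability at least $2^{-\rho}$. This proves Theorem 4.

For Theorem 5, fix a goal $g$ and work in its component of $\Gamma$. Every room there is adjacent to a region, so the component has at most $(\Delta+1)n$ cells.

Given $F\subseteq\mathcal G$ with $|F|\le f$, choose all but one of the edges at each region of $F$ in this component. Let $D$ be the set of chosen edges, so $|D|\le(\Delta-1)f$. A path uses two edges at each interior vertex. Hence a path with both ends outside $F$ avoids $D$ exactly when it avoids $F$.

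Draw
$$K=\Big\lceil2^{(\Delta-1)f}\ln\big((\Delta+1)\,n\,(n+1)^f\big)\Big\rceil$$
independent trees from Theorem 4. By a union bound over pairs $(w,F)$, some draw has the following property. Whenever a cell $w$ is connected to $g$ in $\Gamma-F$, one of its $K$ tree paths avoids $F$.

Store these paths at level 0. This gives (C1). The remainder of a tree path is again a tree path, which gives (C2). Lemma 1 completes the proof. $\blacksquare$
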